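# Best constants for transportation on spheres

Claude

*Autonomous unpublished manuscript*

> Let $n\ge 2$, $\kappa\le n-1$ and $1\le p\le 2$. Consider the probability measures $d\mu=e^{-U}dx$ on ${\bf S}^n$ with $U\in C^2$ and $(n-1)I+\operatorname{Hess}U\ge\kappa I$. We find the largest constant $\Lambda_p$ such that $\operatorname{Ent}(\nu\mid\mu)\ge(\Lambda_p/2)W_p(\nu,\mu)^2$ for all these $\mu$ and all $\nu$. It is the infimum of $\|f'\|_q^2/\|f\|_2^2$ over $f(0)=0$, where $1/p+1/q=1$ and the norms refer to the probability density proportional to $e^{(n-1-\kappa)t^2/2}\cos^{n-1}t$ on $[0,\pi/2]$. This constant is positive even when $\kappa\le 0$. For $\kappa>0$ it exceeds Blower's constant $\kappa$ by an amount of exact order $n/(\kappa+\sqrt n)$. A corresponding inequality holds on connected compact Riemannian manifolds without boundary, under bounds on the Ricci curvature, the diameter and $\operatorname{Hess}U$. The proof rests on a rearrangement inequality for unimodal Stein kernels.

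*Key words:* Wasserstein metric; relative entropy; best constant; Stein kernel; rearrangement

2020 *Mathematics subject classification* 60E15, 58C35, 49Q22

## 1. Transportation constants on the sphere

A transportation inequality converts a bound on relative entropy into a bound on the cost of moving one measure to another. This paper determines the best rate of conversion on spheres.

**Definition.** Let $\mu,\nu$ be probability measures on a compact metric space $(M,d)$, and let $1\le p<\infty$. Then $W_p(\nu,\mu)$ is the infimum of $\|d\|_{L^p(\pi)}$ over the couplings $\pi$ of $\mu$ and $\nu$. If $d\nu=e^v d\mu$, we put $\operatorname{Ent}(\nu\mid\mu)=\int v\,d\nu$. The entropy is infinite when $\nu$ has no density with respect to $\mu$. Throughout, $q$ is the conjugate exponent of $p$.

We study the inequality
$$\operatorname{Ent}(\nu\mid\mu)\ge\frac{\Lambda}{2}W_p(\nu,\mu)^2\qquad\text{for all }\nu \tag{1.1}$$
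for probability measures $d\mu=e^{-U}dx$ on ${\bf S}^n$ such that $U\in C^2$ and
$$(n-1)I+\operatorname{Hess}U\ge\kappa I. \tag{1.2}$$
At a maximum of $U$ one sees that $\kappa\le n-1$.

Blower [4, Theorem 2.3] used an entropy formula to prove (1.1) for $p=2$ and $\Lambda=\kappa>0$; see also [2], [16], and [10] for a different cost function. For constant $U$ and $p=2$, the best constant is $n$, by [15] and [16]. For constant $U$ and $p=1$, the problem is that of the subgaussian constant [6], which Lévy's isoperimetric inequality reduces to one variable. We claim no novelty in these two cases. We know of no earlier determination of the best constant for $1<p<2$, even for surface area on ${\bf S}^2$.

Under curvature and diameter bounds, Kröger [14] and Bakry and Qian [3] identified the best spectral gap with that of a symmetric measure on an interval. Cavalletti and Mondino [9] reduced the logarithmic Sobolev inequality to an optimization over a class of densities on the line. Calderon [8] estimated the resulting constant up to universal factors when the dimension is unrestricted. We shall show that a single symmetric density governs (1.1) for every $p\in[1,2]$.

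**Definition.** Fix $n\ge2$, $k\in{\bf R}$, $\lambda\ge0$ and $R>0$, with $R\le\pi/(2\sqrt k)$ if $k>0$. Let $\operatorname{cs}$ and $\operatorname{sn}$ solve $h''+kh=0$ with initial data $(h(0),h'(0))=(1,0)$ and $(0,1)$ respectively. Let $m$ be the probability density on $[0,R]$ proportional to $e^{\lambda t^2/2}\operatorname{cs}(t)^{n-1}$. We write $dm=m(t)dt$ and
$$b(t)=-\frac{m'(t)}{m(t)}=-(n-1)\frac{\operatorname{cs}'(t)}{\operatorname{cs}(t)}-\lambda t .$$
For $1\le p\le2$, the *model constant* is
$$\Lambda_p=\inf\Bigl\{\frac{\|f'\|_{L^q(m)}^2}{\|f\|_{L^2(m)}^2}:\ f\text{ Lipschitz on }[0,R],\ f(0)=0,\ f\not\equiv0\Bigr\}. \tag{1.3}$$
The *spherical parameters* are $k=1$, $R=\pi/2$ and $\lambda=n-1-\kappa$.

In this section we give examples which show that no constant larger than $\Lambda_p$ is valid under (1.2), and we estimate $\Lambda_p$. Section two contains the rearrangement inequality, which we apply on intervals in section three. Section four passes to manifolds and ends with Theorem 4.4, which says that $\Lambda_p$ itself is valid.

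**Lemma 1.1.** *For $1\le p\le2$ we have*
$$0<\Lambda_2\le\Lambda_p\le\Lambda_1=\Bigl(\int t^2\,dm\Bigr)^{-1},$$
*and $\Lambda_p\to\Lambda_1$ as $p\to1+$.*

*Proof.* The $L^q(m)$ norms increase with $q$, and $|f(t)|\le t\|f'\|_\infty$ gives the value of $\Lambda_1$. For $p>1$, Hölder's inequality gives
$$f(t)^2\le\|f'\|_{L^q(m)}^2\Bigl(\int_0^t m(r)^{1-p}dr\Bigr)^{2/p}. \tag{1.4}$$
Either $m$ is positive on $[0,R]$, or it is comparable to $(R-t)^{n-1}$. In both cases $m(t)\int_0^t m(r)^{-1}dr$ is bounded, so $\Lambda_2>0$. Also $m^{1-p}\to1$ in $L^1(dt)$ as $p\to1+$, so (1.4) gives $\liminf\Lambda_p\ge\Lambda_1$. ∎

**Proposition 1.2.** *Let $1\le p\le 2$ and take the spherical parameters. If (1.1) holds for every smooth $U$ on ${\bf S}^n$ that satisfies (1.2), then $\Lambda\le\Lambda_p$.*

*Proof.* We may assume $\Lambda>0$. We first linearize (1.1), as in [16]; this step is valid on any compact manifold and for all $1\le p<\infty$. Let $F$ be smooth with $\int F\,d\mu=0$, let $\nu_\varepsilon=(1+\varepsilon F)\mu$, and let $\pi_\varepsilon$ be an optimal coupling. Then
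$$\varepsilon\int F^2d\mu=\int\bigl(F(y)-F(x)\bigr)\,d\pi_\varepsilon\le W_p(\nu_\varepsilon,\mu)\Bigl\|\frac{F(y)-F(x)}{d(x,y)}\Bigr\|_{L^q(\pi_\varepsilon)},$$
where the quotient is zero on the diagonal. Its modulus is bounded by both $\|\nabla F\|_\infty$ and $\|\nabla F(x)\|+Cd(x,y)$. Since $\operatorname{Ent}(\nu_\varepsilon\mid\mu)=\frac12\varepsilon^2\int F^2d\mu+O(\varepsilon^3)$, we may use (1.1) and let $\varepsilon\to0+$ to obtain
$$\Lambda\operatorname{Var}_\mu F\le\|\nabla F\|_{L^q(\mu)}^2. \tag{1.5}$$

Let $t=\arcsin x_{n+1}$ be the latitude. Choose smooth even functions $0\le\psi_j\le1$ which are nonincreasing on $[0,\pi/2]$, vanish near $\pi/2$, and tend to $1$ on $[0,\pi/2)$. Define $U_j(t)$ by $U_j'=-\lambda t\psi_j$ and normalization. The eigenvalues of $\operatorname{Hess}U_j$ are
$$U_j''=-\lambda\psi_j-\lambda t\psi_j'\ge-\lambda\qquad\text{and}\qquad-U_j'\tan t\ge0,$$
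so (1.2) holds. The density of $t$ under $e^{-U_j}dx$ converges uniformly to $m(|t|)/2$.

Apply (1.5) to $F=f(t)$, where $f$ is smooth, odd, and constant near $\pm\pi/2$. In the limit we have $\Lambda\|f\|^2_{L^2(m)}\le\|f'\|^2_{L^q(m)}$. These functions suffice in (1.3), since a bounded function on $(0,R)$ is an almost everywhere limit of functions in $C_c^\infty(0,R)$ with the same bound. ∎

Testing (1.5) on a bump of small radius shows that no positive $\Lambda$ exists when $n\ge3$ and $p>2n/(n-2)$. Thus only the exponents $p\le2$ are available in all dimensions. We do not determine best constants for $p>2$.

**Proposition 1.3.** *For the spherical parameters, $\Lambda_p>\Lambda_2$ when $1\le p<2$. If $0\le\kappa\le n-1$, then*
$$\frac{n-1}{2}\le\Lambda_p(\Lambda_p-\kappa)\le\frac{5n}{2}\qquad(1\le p\le2). \tag{1.6}$$
*In this range, $\Lambda_p-\kappa$ therefore lies between two absolute positive multiples of $n/(\kappa+\sqrt n)$.*

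*Proof.* All norms refer to $m$, and $b(t)=\kappa t+(n-1)(\tan t-t)$.

Suppose that $\Lambda_p=\Lambda_2$ for some $1<p<2$. Take a minimizing sequence with $\|f_j'\|_q=1$ and $f_j'\to f'$ weakly. The functions converge in $L^2(m)$, by dominated convergence and the case $p=2$ of (1.4). Hence
$$1=\Lambda_2\|f\|_2^2\le\|f'\|_2^2\le\|f'\|_q^2\le1,$$
where the first inequality follows by truncating $f'$. Thus $|f'|=1$, so $|f(t)|\le t$ and the function $t$ attains $\Lambda_2$. Its first variation gives $m(t)=\Lambda_2\int_t^R r\,m(r)dr$. This says that $b(t)=\Lambda_2t$, which is false. The case $p=1$ follows from Lemma 1.1.

Now let $\kappa\ge0$. Given $f$ as in (1.3), put $u(t)=m(t)^{-1}\int_t^Rf\,dm$ and $\psi=u\sqrt m$. Then $u=O(R-t)$ and $f\sqrt m=b\psi/2-\psi'$. Let $\Omega=(\kappa^2/4+(n-1)/2)^{1/2}$. Since $b\ge\kappa t$ and $b'\ge\kappa+(n-1)t^2$, integration by parts gives
$$\|f\|_2^2=\int_0^R\Bigl(\psi'^2+\Bigl(\frac{b^2}{4}+\frac{b'}{2}\Bigr)\psi^2\Bigr)dt\ge\int_0^R(\psi'+\Omega t\psi)^2dt+\Bigl(\frac\kappa2+\Omega\Bigr)\|u\|_2^2 .$$
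Also $\|f\|_2^2=\int f'u\,dm\le\|f'\|_2\|u\|_2$. Hence $\Lambda_2\ge\kappa/2+\Omega$, which gives the lower bound in (1.6).

For the upper bound, let $\sigma^2=1/\Lambda_1$. Integration by parts gives $\int tb\,dm=1$ and $\int t^3b\,dm=3\sigma^2$. Since $b(t)/t$ increases, Chebyshev's integral inequality for the measure $t^2dm$ gives $\int t^4dm\le3\sigma^4$. The Maclaurin series of $1-t\cot t$ has nonnegative coefficients, so $1-t\cot t\le4t^2/\pi^2$ on $[0,\pi/2]$. Therefore
$$1-\kappa\sigma^2=(n-1)\int t(\tan t-t)\,dm\le\frac4{\pi^2}\int t^3(b+\lambda t)\,dm\le\frac54(\sigma^2+\lambda\sigma^4).$$
With $x=\Lambda_1-\kappa>0$, we obtain $x^2\le\Lambda_1x\le\frac54(x+n-1)$. This forces $x\le n+1$, and then $\Lambda_1x\le5n/2$. ∎

## 2. Rearrangement of Stein kernels

**Definition.** A bounded function $\tau\ge0$ is a *Stein kernel* of a square integrable random variable $Z$ if
$${\bf E}\,Z\phi(Z)={\bf E}\,\tau(Z)\phi'(Z) \tag{2.1}$$
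for all $\phi\in C^1({\bf R})$ with bounded derivative. Then ${\bf E}Z=0$ and ${\bf E}Z^2={\bf E}\tau(Z)$.

We call $\tau$ *admissible* if it is continuous with compact support, $\tau(0)>0$, and each set $\{\tau>t\}$ is an interval. Its rearrangement $\tau^*$ is obtained by centring all these intervals at the origin.

An admissible kernel determines the law $\eta$ of $Z$, even if (2.1) is assumed only for compactly supported $\phi$. Indeed, (2.1) says that $(\tau\eta)'=-z\eta$ as distributions, so $\tau\eta=G\,dz$ for a function $G$ of locally bounded variation. On the interval $\{\tau>0\}$ we have $G'=-zG/\tau$, and elsewhere $G=0$ almost everywhere. This determines $G$ up to a factor. It then determines $\eta$, which has the positive density $G/\tau$ on $\{\tau>0\}$ and equals $-G'/z$ away from the origin.

We begin with kernels that are step functions. Let $\omega$ be a positive step function on ${\bf R}$ with finitely many steps. Put
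$$G(z)=C\exp\Bigl(-\int_0^z t\,\omega(t)\,dt\Bigr),$$
where $C$ makes $\eta=\omega G$ a probability density. A random variable $Z$ with this density has Stein kernel $1/\omega$ and variance $\sigma^2=\int G$, and $G(z)={\bf E}[Z;Z>z]$. Define
$$P(z)=\sigma^2G(z)+z\int_z^\infty(G-\sigma^2\eta)\,dt. \tag{2.2}$$
Since $\int_z^\infty G={\bf E}Z(Z-z)_+$, we have $P(z)=(\sigma^2+z^2){\bf E}(Z-z)_++z{\bf E}(Z-z)_+^2$. Using ${\bf E}Z=0$, we can rewrite this as
$$P(z)={\bf E}(Z-z)_+^2\;{\bf E}(z-Z)_++{\bf E}(Z-z)_+\;{\bf E}(z-Z)_+^2 . \tag{2.3}$$

**Lemma 2.1.** *Suppose that $a\ge0$ and $\omega(a+r)\ge\omega(a-r)$ for almost all $r>0$. Then $P(a+\rho)\le P(a-\rho)$ for all $\rho>0$.*

*Proof.* Write $\omega_\pm,G_\pm,\eta_\pm$ for the values at $a\pm r$. For $r\ge0$ and $j=0,1,2$, let
$$T_j^\pm(r)={\bf E}\bigl[(\pm(Z-a)-r)^j;\ \pm(Z-a)>r\bigr],\qquad M_\pm=T_1^\pm/T_0^\pm .$$
Then $G_\pm=T_1^\pm+(r\pm a)T_0^\pm$, so $M_\pm+r\pm a>0$. From $(T_1^\pm)'=-T_0^\pm$ and $(T_0^\pm)'=-\omega_\pm G_\pm$ we obtain, almost everywhere,
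$$M_\pm'=-1+\omega_\pm M_\pm(M_\pm+r\pm a).$$
Thus $M_+-M_-$ is nondecreasing wherever it is positive. The tails of $Z$ are Gaussian, so $M_\pm\to0$ at infinity. It follows that $M_+\le M_-$ on $[0,\infty)$.

In particular $T_1^-/T_1^+$ is nondecreasing, since its logarithmic derivative is $1/M_+-1/M_-$. We also have $T_2^\pm(r)=2\int_r^\infty T_1^\pm$ and
$$\frac{G_-}{T_1^-}=1+\frac{r-a}{M_-}\le1+\frac{r+a}{M_+}=\frac{G_+}{T_1^+}.$$
From now on we evaluate $T_j^\pm$ at $\rho$, and put $\Theta=G(a-\rho)/G(a+\rho)$. The preceding facts give
$$\frac{T_2^-}{T_2^+}\ge\frac{T_1^-}{T_1^+}\ge\max\Bigl\{\frac{T_0^-}{T_0^+},\ \Theta\Bigr\}. \tag{2.4}$$

Next, $(\log(G_-/G_+))'=(a-r)\omega_-+(a+r)\omega_+\ge0$. Hence $\Theta\ge1$, and $\eta_-\le\Theta\eta_+$ on $(0,\rho)$. For $j=1,2$, let
$$X_j^\pm={\bf E}\bigl[(\rho\pm(Z-a))^j;\ |Z-a|<\rho\bigr].$$
Then
$$\begin{aligned}\Theta X_j^+-X_j^-&=\int_0^\rho\bigl((\rho+r)^j(\Theta\eta_+-\eta_-)+(\rho-r)^j(\Theta\eta_--\eta_+)\bigr)dr\\&\ge(\Theta-1)\int_0^\rho(\rho-r)^j(\eta_++\eta_-)\,dr\ge0.\end{aligned} \tag{2.5}$$

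By (2.3),
$$P(a-\rho)=T_1^-\bigl(X_2^++T_2^++4\rho T_1^++4\rho^2T_0^+\bigr)+T_2^-\bigl(X_1^++T_1^++2\rho T_0^+\bigr),$$
and $P(a+\rho)$ is obtained by exchanging the superscripts. The difference is
$$\begin{aligned}P(a-\rho)-P(a+\rho)={}&(T_1^-X_2^+-T_1^+X_2^-)+(T_2^-X_1^+-T_2^+X_1^-)\\&+4\rho^2(T_1^-T_0^+-T_1^+T_0^-)+2\rho(T_2^-T_0^+-T_2^+T_0^-).\end{aligned}$$
Each bracket is nonnegative by (2.4) and (2.5). ∎

The next proof slides intervals towards the origin, in the spirit of [7]. We move only those with the largest centre, so that Lemma 2.1 applies at each moment.

**Proposition 2.2.** *Let $\tau$ be admissible. If $Z$ and $Z^*$ have Stein kernels $\tau$ and $\tau^*$, then ${\bf E}Z^2\le{\bf E}(Z^*)^2$.*

*Proof.* First consider
$$\omega=\omega_0-\sum_{j=1}^N\delta_j{\bf 1}_{(a_j-\rho_j,\,a_j+\rho_j)},\qquad\delta_j>0,\quad\sum_j\delta_j<\omega_0 .$$
The variance $\sigma^2=\int G\big/\int\omega G$ does not depend on the normalization of $G$. Suppose that $\omega$ contains a term $\delta{\bf 1}_{(y,\infty)}$. Then $\partial_yG=\delta y\,G\,{\bf 1}_{(y,\infty)}$, up to a multiple of $G$, and the moving jump contributes a further $-\delta G(y)$ to $\partial_y\int\omega G$. So $\partial_y\sigma^2=\delta P(y)$ by (2.2). Thus $\sigma^2$ is a $C^1$ function of the centres, with
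$$\frac{\partial\sigma^2}{\partial a_j}=\delta_j\bigl(P(a_j+\rho_j)-P(a_j-\rho_j)\bigr). \tag{2.6}$$

If $\max_j a_j>0$, replace each $a_j$ by $\min\{a_j,a\}$ and let $a$ decrease from $\max_j a_j$ to $0$. At each moment all the centres are at most $a$, so $\omega(a+r)\ge\omega(a-r)$ for $r>0$. The moving intervals have centre $a$. By (2.6) and Lemma 2.1, the variance does not decrease. Now reflect in the origin and repeat. This shows that centring all the intervals does not decrease the variance.

For admissible $\tau$, put $\tau_\varepsilon=\varepsilon+\varepsilon\sum_{j\ge1}{\bf 1}_{\{\tau>j\varepsilon\}}$. Its reciprocal has the form just considered, and centring the intervals produces $(\tau^*)_\varepsilon$. Let $Z_\varepsilon$ be the random variable constructed above from $\omega=1/\tau_\varepsilon$.

The variances of the $Z_\varepsilon$ are bounded, so their laws are tight. Since $\tau_\varepsilon\to\tau$ uniformly, every weak limit satisfies (2.1) for compactly supported $\phi$, and hence is the law of $Z$. Therefore
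$${\bf E}Z_\varepsilon^2={\bf E}\tau_\varepsilon(Z_\varepsilon)\to{\bf E}\tau(Z)={\bf E}Z^2.$$
The same applies to $\tau^*$, and the result follows. ∎

The following is an instance of the variation diminishing property of the exponential kernel [12].

**Lemma 2.3.** *Let $Z$ have an admissible Stein kernel and variance $\sigma^2$, and let $K(\gamma)=\log{\bf E}e^{\gamma Z}$. Suppose that $K'(\alpha)>\sigma^2\alpha$ for some $\alpha>0$. Then*
$$K(\alpha)\ge\frac{\sigma^2\alpha^2}{2},\qquad K(\gamma)\le\frac{\sigma^2\gamma^2}{2}\quad(\gamma<0).$$

*Proof.* The variable $Z$ is bounded. By (2.1), $K'(\gamma)=\gamma\chi(\gamma)$, where
$$\chi(\gamma)={\bf E}[\tau(Z)e^{\gamma Z}]\big/{\bf E}e^{\gamma Z}.$$
Let $\gamma_0<\gamma_1<\gamma_2$ and $t=\min\{\chi(\gamma_0),\chi(\gamma_2)\}$. Then $0<t<\max\tau$, so $\{\tau>t\}$ is a bounded interval $(z_1,z_2)$.

The function $e^{(\gamma_1-\gamma_0)z}$ is a concave power of $e^{(\gamma_2-\gamma_0)z}$. Comparing that power with its chord, we find $A,B>0$ such that $e^{\gamma_1z}-Ae^{\gamma_0z}-Be^{\gamma_2z}$ is positive on $(z_1,z_2)$ and nonpositive elsewhere. Multiplying by $\tau-t$ and taking expectations gives $\chi(\gamma_1)\ge t$. Thus
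$$\chi(\gamma_1)\ge\min\{\chi(\gamma_0),\chi(\gamma_2)\}.$$
Since $\chi(\alpha)>\sigma^2=\chi(0)$, we deduce that $\chi\ge\sigma^2$ on $[0,\alpha]$ and $\chi\le\sigma^2$ on $(-\infty,0]$. Integration completes the proof. ∎

## 3. Entropy on an interval

We shall deduce (1.1) from the inequality
$$\operatorname{Ent}(\nu\mid\mu)\le\frac1{2\Lambda_p}\|\nabla v\|^2_{L^q(\nu)},\qquad d\nu=e^vd\mu. \tag{3.1}$$
For $q=2$ this is a logarithmic Sobolev inequality. As in Rothaus's work [17], we show that a counterexample would give an extremal function. We then compare the level sets of its derivative, in the manner of Talenti [18]. Condition (ii) below is a modulus of convexity in the sense of Andrews and Clutterbuck [1].

**Proposition 3.1.** *Let $1<p<2$, and let $V$ be real analytic near a compact interval $J_0$ of length less than $2R$. Suppose that, for $x<y<z$ in $J_0$,*

*(i) $V''(y)\le\max\{V''(x),V''(z)\}$;*

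*(ii) $V'(z)-V'(x)\ge2b((z-x)/2)$.*

*Then the probability measure $\mu$ proportional to $e^{-V}dx$ on $J_0$ satisfies (3.1) for all $v\in C^1(J_0)$ with $\int e^vd\mu=1$.*

*Proof.* It suffices to prove (3.1) with an arbitrary $\Lambda\in(0,\Lambda_p)$ in place of $\Lambda_p$. Suppose that this fails.

*Step 1. An extremal function.* For a nondegenerate closed interval $J\subset J_0$, let $\mu_J$ be the normalized restriction of $\mu$. For $0\le g\in W^{1,q}(J)$ with $\int g^qd\mu_J=1$, put
$$\Phi(J,g)=\int g^q\log g^q\,d\mu_J-\frac{{\cal I}^{2/q}}{2\Lambda},\qquad{\cal I}=q^q\int|g'|^qd\mu_J .$$
By assumption $\sup\Phi>0$, where the supremum is over both $J$ and $g$.

Since $g$ takes the value $1$, we have $\|g-1\|_\infty\le C|J|{\cal I}^{1/q}$, with $C$ independent of $J$ and $g$. The entropy term is thus at most $q\log(1+C{\cal I}^{1/q})$, so ${\cal I}$ is bounded on $\{\Phi>0\}$. On this set the entropy term is also at most $\int(g^q-1)^2d\mu_J\le C|J|^2{\cal I}^{2/q}$, so $|J|$ is bounded away from zero.

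Take a maximizing sequence and extend its functions by constants to $J_0$. Along a subsequence the intervals converge, and the functions converge uniformly and weakly in $W^{1,q}(J_0)$. By lower semicontinuity of ${\cal I}$, the limit is a maximizer $(J,g)$. It has ${\cal I}>0$.

We check that $g$ is positive for every maximizer. The functional extends to signed $g$ through $|g|$, so the Euler–Lagrange equation holds without a sign constraint. It shows that $\xi=|g'|^{q-2}g'$ is $C^1$, vanishes at the ends of $J$, and satisfies
$$|\xi'|\le C\bigl(|\xi|+g^{q-1}(1+|\log g|)\bigr).$$
Hence $N=g^q+|\xi|^p$ satisfies $|N'|\le CN(1+|\log N|)$. At a zero of $g$ we would have $N=0$. Osgood's lemma would then give $N\equiv0$, which is impossible.

Write $e^v=g^q$ and $\nu=e^v\mu_J$, so that ${\cal I}=\int|v'|^qd\nu$. Define
$$\beta=\Lambda{\cal I}^{1-2/q},\qquad S=\frac{{\cal I}}{\beta},\qquad c=\operatorname{Ent}(\nu\mid\mu_J)-\frac Sq,\qquad w=v-c,\qquad u=|w'|^{q-2}w'.$$
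Then
$$\Lambda S=(\beta S)^{2/q},\qquad\Phi(J,g)=c-S\Bigl(\frac12-\frac1q\Bigr)>0. \tag{3.2}$$
Replacing $v$ by $v+\varepsilon\phi$ and renormalizing, we find that
$$\beta\int w\phi\,d\nu=\int\Bigl(u\phi'+\frac1q|w'|^q\phi\Bigr)d\nu\qquad(\phi\in C^1(J)).$$
The substitution $\phi=e^{-w/q}\psi$ removes the last term. Thus $u$ is $C^1$, vanishes at the ends of $J$, and satisfies
$$\bigl(ue^{w/p-V}\bigr)'=-\beta we^{w/p-V}, \tag{3.3}$$
or equivalently
$$u'=V'u-\frac{|u|^p}{p}-\beta w. \tag{3.4}$$

*Step 2. We may assume that $u>0$ inside $J$.* Let $J_1$ be the closure of a component of $\{u\ne0\}$. Define $c_1$ so that $\nu_1=e^{w+c_1}\mu_{J_1}$ is a probability measure, and put ${\cal I}_1=\int|w'|^qd\nu_1$.

By (3.4), $w=0$ almost everywhere on $\{u=0\}$. Hence $e^{-c}=\int e^wd\mu_J$ is an average of $1$ and the numbers $e^{-c_1}$. Since $c>0$, some component has $c_1\ge c$.

Multiplying (3.3) by $e^{w/q}$ and integrating over this component gives
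$$\operatorname{Ent}(\nu_1\mid\mu_{J_1})=c_1+\frac{{\cal I}_1}{q\beta}.$$
By concavity of $t^{2/q}$,
$$\frac{{\cal I}_1^{2/q}}{2\Lambda}\le\frac S2+\frac{{\cal I}_1-{\cal I}}{q\beta}.$$
So $\Phi(J_1,e^{(w+c_1)/q})\ge c_1-S(1/2-1/q)\ge\Phi(J,g)$, and we have another maximizer. We replace $(J,g)$ by this one and keep the notation of Step 1. The hypotheses are invariant under reflection, so we may take $u>0$ and $w'=u^{p-1}$ inside $J$.

*Step 3. The function $u$ is unimodal.* Inside $J$, the pair $(u,w)$ solves an analytic system and is analytic. Differentiating (3.4), we find that at a critical point of $u$,
$$u''/u=V''-\beta u^{p-2}.$$
If $u$ were not unimodal, there would be interior local maxima $x_0<x_2$ and a local minimum $x_1$ between them, with $u(x_1)<\min\{u(x_0),u(x_2)\}$. Since $p<2$, we would have
$$V''(x_1)\ge\beta u(x_1)^{p-2}>\beta u(x_i)^{p-2}\ge V''(x_i)\qquad(i=0,2),$$
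contrary to (i).

By (3.3), $\int_Jwe^{w/p-V}dx=0$. As $w$ is strictly increasing, $u'=-\beta w$ is nonzero at both ends of $J$. Thus $u$ has finitely many critical points; it increases strictly to its maximum and then decreases strictly.

Let $Z=w(X)$, where $X$ has density proportional to $e^{w/p-V}$ on $J$. By (3.3), $Z$ has the Stein kernel given by
$$\tau(w(x))=u(x)^p/\beta,$$
with $\tau=0$ outside $w(J)$. We have shown that $\tau$ is admissible.

*Step 4. The variance of $Z$ is less than $S$.* Let $L=|J|/2<R$. For $0<r\le L$ there are unique points $x_-<x_+$ in $J$ with $x_+-x_-=2r$ and $u(x_-)=u(x_+)$. Call the common value $s(r)$, and put
$$F(r)=\tfrac12\bigl(w(x_+)-w(x_-)\bigr).$$
These functions extend continuously to $[0,L]$, with $F(0)=0$, and $s$ decreases to $s(L)=0$. With finitely many exceptions,
$$F'=s^{p-1},\qquad-s'=\frac{2}{1/|u'(x_-)|+1/|u'(x_+)|}\le\frac{|u'(x_-)|+|u'(x_+)|}{2}.$$
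In particular $s$ and $F$ are Lipschitz. Subtract the equations (3.4) at $x_-$ and $x_+$. The terms $u^p/p$ cancel, leaving
$$2\beta F=|u'(x_-)|+|u'(x_+)|+s\bigl(V'(x_+)-V'(x_-)\bigr).$$
By (ii), therefore,
$$\beta F\ge-s'+bs. \tag{3.5}$$

On $[0,L)$ define
$$m_*(r)=\frac{C}{s(r)}\exp\Bigl(-\int_0^r\frac{\beta F}{s}\,dt\Bigr).$$
On $[L,R]$ put $m_*=0$ and $F=F(L)$. By (3.5), $-m_*'/m_*\ge b$ on $(0,L)$, so $m_*/m$ is nonincreasing on $[0,R)$. We can therefore choose $C$ to make $m_*$ a probability density.

We have $(sm_*)'=-\beta Fm_*$, and $sm_*$ tends to zero at $L$. So, for odd $\phi$,
$$\int F\phi(F)\,dm_*=\int\frac{s^p}{\beta}\,\phi'(F)\,dm_* .$$
By the definition of $F$, we also have $\tau^*(\pm F(r))=s(r)^p/\beta$. Let $Z^*=\pm F(r)$, where $r$ has law $m_*$ and the sign is independent and symmetric. Then $Z^*$ has Stein kernel $\tau^*$, since both sides of (2.1) vanish for even $\phi$. Its variance is
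$$\sigma_*^2=\int F^2dm_*=\frac1\beta\int(F')^qdm_* .$$

Now $m_*-m$ changes sign at most once, from positive to negative. The function $F^2$ is nondecreasing and $F'$ is nonincreasing. Hence (1.3) gives
$$\Lambda_p\sigma_*^2\le\Lambda_p\int F^2dm\le\Bigl(\int(F')^qdm\Bigr)^{2/q}\le\Bigl(\int(F')^qdm_*\Bigr)^{2/q}=(\beta\sigma_*^2)^{2/q}.$$
Compare this with $\Lambda S=(\beta S)^{2/q}$. Since $\Lambda<\Lambda_p$ and $q>2$, we get $\sigma_*^2<S$. Proposition 2.2 now yields
$$\sigma^2:={\bf E}Z^2\le\sigma_*^2<S. \tag{3.6}$$

*Step 5. The contradiction.* Let $K(\gamma)=\log{\bf E}e^{\gamma Z}$. The measures $\mu_J$ and $\nu$ are obtained from the law of $X$ by weighting with $e^{-w/p}$ and $e^{w/q}$ respectively, and normalizing. Hence
$$c=K(-1/p)-K(1/q),\qquad K'(1/q)=\int w\,d\nu=\frac Sq .$$
By (3.6), Lemma 2.3 applies with $\alpha=1/q$. It gives
$$c\le\frac{\sigma^2}{2}\Bigl(\frac1{p^2}-\frac1{q^2}\Bigr)=\sigma^2\Bigl(\frac12-\frac1q\Bigr)<S\Bigl(\frac12-\frac1q\Bigr),$$
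which contradicts (3.2). ∎

## 4. Transportation on compact Riemannian manifolds

Let $M$ be a smooth Riemannian manifold of dimension $n\ge2$ which is compact, connected and has no boundary. Let $d\mu=e^{-U}dx$ be a probability measure with $U\in C^2(M)$. We assume that
$$\operatorname{Ric}\ge(n-1)kI,\qquad\operatorname{Hess}U\ge-\lambda I,\qquad\operatorname{diam}M\le2R, \tag{4.1}$$
with parameters as in the definition of $\Lambda_p$.

We reduce to Proposition 3.1 by localization followed by passage to extreme points, a scheme also used in [8]. We need two published results.

(A) (Klartag [13, Theorem 1.2].) Let $f$ be continuous on $M$ with $\int f\,dx=0$. Then $dx$ is an integral of measures, almost all of which give $f$ integral zero and have one of two forms. Each is either a point mass, or the image of $h(t)^{n-1}dt$ under a minimizing geodesic of unit speed defined on an open interval, where $h$ is smooth and positive and $h''+kh\le0$.

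(B) (Fradelizi and Guédon [11, Theorems 1 and 2].) On a compact interval, consider the point masses together with the probability densities $\varphi$ such that $\log\varphi$ is concave on a supporting subinterval. Let $f_1,f_2$ be continuous. Among these measures with $\int f_1\ge0$, if there are any, the maximum of $\int f_2$ is attained either at a point mass, or at a density with $\log\varphi$ affine on its support and $\int f_1=0$. The same holds with $\varphi^{1/(n-1)}$ in place of $\log\varphi$.

**Lemma 4.1.** *Assume (4.1), and let $1\le p\le2$. Then (3.1) holds for every Lipschitz function $v$ on $M$ with $\int e^vd\mu=1$.*

*Proof.* By Lemma 1.1 it suffices to treat $1<p<2$, and by approximation we may take $v$ smooth.

Call a finite measure on a bounded interval *exceptional* if its normalization violates (3.1) for some function that is $C^1$ on the closed interval. A violation is a strict inequality, so it persists when the interval is shortened slightly and the function is renormalized.

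Suppose that $v$ violates (3.1) on $M$, and let ${\cal I}=\int\|\nabla v\|^qd\nu>0$. Let $A+Bt$ be the tangent at ${\cal I}$ to the concave function $t^{2/q}/(2\Lambda_p)$, so that $A,B>0$. Put
$$f_1=1-e^v,\qquad f_2=e^v\bigl(v-B\|\nabla v\|^q\bigr)-A.$$
Then
$$\int f_1\,d\mu=0<\int f_2\,d\mu, \tag{4.2}$$
and $f_2<0$ wherever $f_1\ge0$. This last property excludes point masses in each use of (A) and (B) below. Conversely, a finite measure on a unit speed geodesic that satisfies (4.2) is exceptional, because the tangent lies above the concave function. The same construction applies to any exceptional measure on an interval.

Apply (A) to $f_1e^{-U}$. Some measure in the decomposition has finite mass and gives $f_2e^{-U}$ a positive integral. We obtain a geodesic $\gamma$ for which $e^{-U(\gamma(t))}h(t)^{n-1}dt$ is exceptional. After shortening and translating, its interval is $[-L,L]$ with $L<R$. We form $f_1,f_2$ afresh for this measure.

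The function $e^{-U(\gamma(t))-\lambda t^2/2}$ is log-concave. Apply the first form of (B) to the functions $f_i\,e^{\lambda t^2/2}h^{n-1}$. This gives a measure $e^{\alpha t+\lambda t^2/2}h^{n-1}dt$ on a subinterval which still satisfies (4.2).

Next put $y=\operatorname{sn}(t)/\operatorname{cs}(t)$ and $h(t)=\operatorname{cs}(t)H(y)$. Then
$$H''(y)=\operatorname{cs}(t)^3(h''+kh)\le0,\qquad h^{n-1}dt=\operatorname{cs}(t)^{n+1}H(y)^{n-1}dy.$$
Apply the second form of (B) in the variable $y$, to the functions $f_i\,e^{\alpha t+\lambda t^2/2}\operatorname{cs}^{n+1}$. This allows us to take $H$ affine. After a final shortening, we have an exceptional measure $e^{-V}dt$ on a compact interval of length less than $2R$, where
$$V=-(n-1)\log h-\frac{\lambda t^2}{2}-\alpha t,\qquad h>0,\qquad h''+kh=0 .$$

We check the hypotheses of Proposition 3.1. The function $\zeta=-h'/h$ solves the autonomous equation $\zeta'=k+\zeta^2$, so it is monotone. Hence $V''=(n-1)(k+\zeta^2)-\lambda$ satisfies (i). Also
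$$\frac{h(t+r)h(t-r)}{\operatorname{cs}(r)^2}=h(t)^2-h'(t)^2\frac{\operatorname{sn}(r)^2}{\operatorname{cs}(r)^2}$$
is nonincreasing in $r\ge0$. Taking its logarithmic derivative gives $V'(t+r)-V'(t-r)\ge2b(r)$, which is (ii). So the measure is not exceptional, a contradiction. ∎

The next step is the Hamilton–Jacobi argument of Bobkov, Gentil and Ledoux [5], adapted to the exponents in (3.1).

**Theorem 4.2.** *Assume (4.1), and let $1\le p\le2$. Then every probability measure $\nu$ on $M$ satisfies*
$$\operatorname{Ent}(\nu\mid\mu)\ge\frac{\Lambda_p}{2}W_p(\nu,\mu)^2 .$$

*Proof.* First let $1<p<2$. For Lipschitz $f$, put $Q_0f=f$ and
$$Q_tf(y)=\inf_x\Bigl\{f(x)+\frac{d(x,y)^p}{p\,t^{p-1}}\Bigr\}\qquad(t>0).$$
This function is Lipschitz in $(t,y)$. The triangle inequality and convexity give
$$Q_{t+\varepsilon}f(y)\le Q_tf(\exp_y(-\varepsilon\xi))+\varepsilon\|\xi\|^p/p\qquad(\xi\in T_yM).$$
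Optimizing over $\xi$ at points of differentiability shows that $\partial_tQ_tf\le-\|\nabla Q_tf\|^q/q$ almost everywhere.

Let $\nu_t$ be the probability measure proportional to $e^{\Lambda_ptQ_tf}\mu$, and put
$$\Psi(t)=\frac1{\Lambda_pt}\log\int e^{\Lambda_ptQ_tf}d\mu,\qquad Y_t=\|\nabla Q_tf\|_{L^q(\nu_t)} .$$
By Lemma 4.1, for almost all $t$,
$$\Psi'(t)=\frac{\operatorname{Ent}(\nu_t\mid\mu)}{\Lambda_pt^2}+\int\partial_tQ_tf\,d\nu_t\le\frac{Y_t^2}{2}-\frac{Y_t^q}{q}\le\frac12-\frac1q=\frac1p-\frac12 .$$
We have $\Psi(0+)=\int f\,d\mu$, and Jensen's inequality gives $\int Q_tf\,d\nu\le\Psi(t)+\operatorname{Ent}(\nu\mid\mu)/(\Lambda_pt)$. Taking the supremum over $f$ and using Kantorovich duality [19, Theorem 5.10], we obtain
$$\frac{W_p(\nu,\mu)^p}{p\,t^{p-1}}=\sup_f\Bigl(\int Q_tf\,d\nu-\int f\,d\mu\Bigr)\le\frac{\operatorname{Ent}(\nu\mid\mu)}{\Lambda_pt}+t\Bigl(\frac1p-\frac12\Bigr).$$
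For $\nu\ne\mu$, the choice $t=W_p(\nu,\mu)$ gives the result. The cases $p=1$ and $p=2$ follow from Lemma 1.1, since $W_p$ is continuous in $p$ on a compact space. ∎

When $k=\lambda=0$, the constant can be expressed by Euler's Beta function.

**Corollary 4.3.** *Let $M$ have nonnegative Ricci curvature and diameter at most $D$, and let $\mu$ be normalized Riemannian measure. For $1\le p\le2$, inequality (1.1) holds with*
$$\Lambda=\frac2p\Bigl(\frac{p+2}{2}\Bigr)^{2/p-1}\frac{{\rm B}(1/2,1/p)^2}{D^2}.$$
*In each dimension $n\ge2$, no larger constant is valid for all such $M$.*

*Proof.* We compute (1.3) for the uniform density on $[0,D/2]$. For $p=1$ we get $12/D^2$, as stated.

For $p>1$, scale so that $D={\rm B}(1/2,1/p)$. The solution of $F'=(1-F^2)^{1/q}$ with $F(0)=0$ then first reaches $1$ at $R=D/2$. It satisfies
$$\int_t^RF\,dr=\frac p2F'(t)^{q-1},\qquad\|F'\|_{L^q(m)}^q=\frac2{p+2}.$$
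By the Cauchy–Schwarz inequality, $f(t)^2\le F(t)\int_0^t(f'^2/F')\,dr$. Fubini's theorem and Hölder's inequality give
$$\int f^2dm\le\frac p2\int f'^2(F')^{q-2}dm\le\frac p2\Bigl(\frac2{p+2}\Bigr)^{1-2/q}\|f'\|^2_{L^q(m)},$$
with equality for $f=F$. This gives the stated value of $\Lambda_p$, and Theorem 4.2 applies.

For optimality, take the product of a circle of length $2D'<2D$ with a sufficiently small flat torus. Apply (1.5) to odd functions of $d(\theta,0)-D'/2$, where $\theta$ is the coordinate on the circle, as in Proposition 1.2. Then let $D'\to D$. ∎

Returning to the sphere, we obtain the optimal form of [4, Theorem 2.3].

**Theorem 4.4.** *Let $n\ge2$, $\kappa\le n-1$ and $1\le p\le2$. Let $m$ be the probability density on $[0,\pi/2]$ proportional to*
$$e^{(n-1-\kappa)t^2/2}\cos^{n-1}t,$$
*and let $\Lambda_p>0$ be given by (1.3). Suppose that $d\mu=e^{-U}dx$ is a probability measure on ${\bf S}^n$ with $U\in C^2$ and $(n-1)I+\operatorname{Hess}U\ge\kappa I$. Then*
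$$\operatorname{Ent}(\nu\mid\mu)\ge\frac{\Lambda_p}{2}W_p(\nu,\mu)^2$$
*for all probability measures $\nu$. For each $\Lambda>\Lambda_p$, there is such a measure $\mu$, with smooth $U$, for which (1.1) fails. When $\kappa=n-1$, the number $\Lambda_p$ is the best constant for normalized surface area.*

*Proof.* Condition (4.1) holds with the spherical parameters, so Theorem 4.2 gives the inequality. Proposition 1.2 gives optimality. When $\kappa=n-1$, the potentials $U_j$ in its proof are constant. ∎
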